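\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\MI}{\mathrm I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\title{Honest Change-Point Intervals for Dynamic Networks\\ under Arbitrary Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precisely a delocalized low-rank change in a dynamic network can be located when nothing is known about the temporal dependence. The edges evolve independently of one another, each in an arbitrary way. We give a tuning-free procedure that splits the nodes instead of time. With probability at least $1-\alpha$, every interval it reports contains a change-point, without any Markov, mixing or stationarity assumption. The length of the intervals is governed by an explicit function of the spectrum of the jump. A lower bound for each spectrum shows that no procedure with the same guarantee does better, up to constants when $\alpha$ is polynomially small. Below the spectral threshold the relevant norm is the Schatten $4$-norm. Hence ignorance of the dependence multiplies the squared Frobenius detection boundary by essentially the square root of the rank, even if the data are in fact independent. On the other hand, finding the exact time of a change is no harder than locating it within one mixing time.
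\end{abstract}

\section{Introduction}

Successive snapshots of a contact, trade or communication network are dependent, and the analyst rarely knows how. The threshold of a change-point method must reflect this dependence, but the dependence is hard to estimate before the changes have been found. This paper asks what can be achieved without knowing it.

For independent snapshots with $n$ nodes, connection probabilities at most $\rho$ and spacing $\Delta$, Wang, Yu and Rinaldo \cite{wyr} showed that a jump $\Theta$ can be found once $\|\Theta\|_F^2$ exceeds $n\rho/\Delta$ up to logarithms, whatever its rank. Boundaries for the operator norm and for sparse changes are given in \cite{ek,mosaic}. Dependent latent positions are treated in \cite{pyp,xdy} under geometric mixing. For Gaussian vectors, \cite{lgs} studies minimax testing under a given bound on the dependence.

Our starting point is the work of Fan and Wu \cite{fw}, in which each edge is a Markov chain with its own time-varying kernel. They replace the Frobenius norm by the operator norm, distill the significant intervals into disjoint ones, and localize after thinning the series in time. Their threshold and thinning lag depend on a contraction coefficient $\Xi$, which they point out is difficult to estimate. They therefore choose the threshold by clustering, and prove that the statistics form two groups when the signal is strong. This leaves two questions. Can a data-driven method be valid uniformly over the dependence? If so, how much accuracy must it give up?

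We answer both. Let $\tau$ be the dependence time, so that $h$ snapshots are worth $m(h)=\max(1,h/\tau)$ independent ones, and put $\sigma^2=n\rho/m(\Delta)$. For a jump with singular values $\lambda_1\ge\lambda_2\ge\cdots$, define the \emph{effective signal}
\begin{equation}\label{eq:S}
\cS(\lambda)=
\begin{cases}
\sum_{a:\lambda_a>\sigma}\lambda_a^2, & \lambda_1>\sigma,\\[4pt]
\big(\sum_a\lambda_a^4\big)^2\big/(n\sigma^6), & \lambda_1\le\sigma.
\end{cases}
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item \textbf{Validity without temporal assumptions.} We construct a polynomial-time procedure whose only input besides the data is $\alpha$. With probability at least $1-\alpha$ all its intervals contain change-points, for every network with independent edge trajectories (Theorem~\ref{th:honest}). We call this property honesty.
\item \textbf{Accuracy for each spectrum.} The procedure locates a delocalized low-rank change within $h$ when $m(h)\cS(\lambda/C)\ge\rho\log(nT/\alpha)$, where $T$ is the length of the series (Theorem~\ref{th:upper}). This covers every accuracy from detection ($h=\Delta$) to exact recovery ($h=1$).
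\item \textbf{A matching lower bound.} No honest procedure can do so when $m(h)\cS(C\lambda)\le\rho\log(1/\alpha)$ (Theorem~\ref{th:lower}). In the dense setting of \cite{fw}, this holds even for procedures that are honest only over Markov networks. Corollary~\ref{cor:minimax} gives the resulting minimax rate.
\end{enumerate}

Several ingredients come from elsewhere. Intervals that must each contain a change are the goal of \cite{nsp}, and selecting the shortest first is due to \cite{not}. Predicting one block of a matrix from three others is bi-cross-validation \cite{op}; see \cite{cl,llz} for networks. Signed four-cycles are established statistics for static networks \cite{jkl,jklm}. The closest precedent for our detection exponent is \cite{gps}, where signed four-cycles give the threshold for distinguishing a noisy bipartite geometric graph from an Erd\H os--R\'enyi graph. Our lower bound uses a different tool, information percolation \cite{pw,ab}. We apply it to one latent coordinate at a time, and combine it with a construction of dependent networks that imitate a misplaced change-point.

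Section~\ref{sec:pre} describes the model. Section~\ref{sec:est} gives the procedure and its guarantees, and Section~\ref{sec:low} gives the lower bound. Section~\ref{sec:con} concludes. All proofs are in the appendix.

\subsection{Notations}
For matrices, $\langle B,B'\rangle$ is the trace inner product, $B\circ B'$ the entrywise product, and $\|B\|_\infty$ the largest absolute entry. We write $B^+$ for the pseudoinverse and $[B]_q$ for the singular value decomposition truncated to its $q$ leading terms. The map $\mathrm{clip}_c$ projects every entry onto $[-c,c]$. The \emph{leverage} $\mu(\Theta)$ is the largest diagonal entry of the orthogonal projection onto the column space of $\Theta$. Mutual information is $\MI(\cdot\,;\cdot)$, and $\mathrm{kl}(p,q)$ is the Kullback--Leibler divergence between Bernoulli laws. Intervals are sets of integers. The letters $C,c$ in bounds denote absolute constants that may vary, and numbered constants are fixed. Throughout, $n\ge4$, $T\ge2$, $0<\alpha\le1/10$, and
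\[L=\log(nT/\alpha).\]

\section{Preliminary}\label{sec:pre}
\subsection{Edge-independent dynamic networks}

\begin{definition}
A sequence $\{A(t)\}_{t=1}^T$ of symmetric $n\times n$ adjacency matrices with zero diagonal is an \emph{edge-independent network} if the trajectories $\{A_e(t)\}_{t=1}^T$ of distinct pairs $e=\{i,j\}$ are independent. It is a \emph{Markov chain Bernoulli network} \cite{fw} if, in addition, each trajectory is a possibly inhomogeneous Markov chain and
\[\Xi=\max_{e,t}\big|\mathbb P(A_e(t)=1\mid A_e(t-1)=1)-\mathbb P(A_e(t)=1\mid A_e(t-1)=0)\big|<1.\]
\end{definition}

An edge-independent network may have long memory, hidden states, or random effects that are never forgotten.

\subsection{Change-point detection setups}
A \emph{change-point} is a time $t\ge2$ with $\E A(t)\ne\E A(t-1)$. A \emph{procedure} is a possibly randomized map from the data to a collection of intervals.

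\begin{definition}
A procedure is \emph{honest} if, for every edge-independent network, with probability at least $1-\alpha$ every reported interval contains a change-point. It \emph{locates $\eta$ within $h$} if it reports an interval $J$ with $\eta\in J\subset(\eta-h,\eta+h)$.
\end{definition}

Locating $\eta$ within $1$ means reporting $\{\eta\}$. The next parameters describe the difficulty of one change-point. The procedure is given none of them.

\begin{definition}
Let $0<\rho\le1\le\tau$, and let $\Theta$ be symmetric. A change-point $\eta$ has \emph{type $(\rho,\tau,\Delta)$ and jump $\Theta$} if the following hold.
\begin{enumerate}
\item The intervals $[\eta-\Delta,\eta)$ and $[\eta,\eta+\Delta)$ lie in $[1,T]$. On each, $\E A(t)$ is constant with entries at most $\rho$.
\item $\E A(\eta)-\E A(\eta-1)$ agrees with $\Theta$ off the diagonal.
\item For every $e$, every subinterval $J$ of either interval, and $|u|\le1/\tau$,
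\begin{equation}\label{eq:mgf}
\log\E\exp\Big(u\sum_{t\in J}\{A_e(t)-\E A_e(t)\}\Big)\le u^2\rho\tau|J|.
\end{equation}
\end{enumerate}
\end{definition}

\begin{example}
By Lemma~\ref{lem:mgf}, independent snapshots satisfy \eqref{eq:mgf} with $\tau=1$, and Markov chain Bernoulli networks satisfy it with $\tau=5/(1-\Xi)$. Every edge-independent network satisfies it with $\tau=\Delta$.
\end{example}

Given $(\rho,\tau,\Delta)$ and an integer $1\le h\le\Delta$, we write
\[m(h)=\max(1,h/\tau),\qquad m=m(\Delta),\qquad M=m/m(h),\qquad\sigma^2=n\rho/m,\]
and define $\cS$ by \eqref{eq:S}.

\section{Change-point estimation}\label{sec:est}
\subsection{Methodology}

For $[t-h,t+h)\subset[1,T]$, define
\[Z^{t,h}=\frac1h\sum_{s=t}^{t+h-1}A(s)-\frac1h\sum_{s=t-h}^{t-1}A(s).\]
Assign the nodes independently and uniformly to four groups $V_1,\dots,V_4$, and write $B_{kl}$ for the $V_k\times V_l$ block of a matrix $B$. We test the block $12$ on a window of radius $h$, along a direction learned from three other blocks on a window of radius $g$. With $Z=Z^{t,g}$, the set $\mathcal W(t,g)$ of directions consists of
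\begin{equation}\label{eq:dir}
Z_{14}Z_{43}Z_{32}\qquad\text{and}\qquad \mathrm{clip}_{2^{-j}}\Big(\big[\,Z_{14}\,([Z_{34}]_q)^+\,Z_{32}\,\big]_p\Big)
\end{equation}
for integers $1\le p,q\le n$ and $0\le j\le2\log_2n$. The interval $(t-h,t+h)$ is \emph{significant} if, for some power of two $g$ and some $W\in\mathcal W(t,g)$,
\begin{equation}\label{eq:test}
\langle W,Z^{t,h}_{12}\rangle>4\sqrt L\,\|W\circ Z^{t,h}_{12}\|_F+12L\|W\|_\infty .
\end{equation}

\begin{algorithm}[ht]
\caption{Node-split interval selection}\label{alg}
\begin{algorithmic}[1]
\Require $\{A(t)\}_{t=1}^T$, $\alpha$
\State Draw the groups $V_1,\dots,V_4$.
\State Let $\mathcal J$ be the set of significant intervals $(t-h,t+h)$ with $h\in\{1,2,4,\dots\}$.
\State Go through $\mathcal J$ by increasing length, keeping each interval that is disjoint from those already kept.
\State Output the kept intervals and their number $\hat K$.
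\end{algorithmic}
\end{algorithm}

\begin{remark}[Splitting nodes instead of time]
The refinements in \cite{wyr,fw} also project the data on an estimated direction. They separate the direction from the data by splitting time, which requires knowing how far apart two snapshots must be. In \eqref{eq:test}, $W$ is exactly independent of the whole history of the block $12$. The threshold can then be computed from the variation across edges, and no long-run variance is needed.
\end{remark}

\subsection{Theoretical results}
Let $\mathcal H$ be the event that every interval in $\mathcal J$ contains a change-point.

\begin{theorem}[Honesty]\label{th:honest}
For every edge-independent network, $\mathbb P(\mathcal H)\ge1-\alpha$. In particular, Algorithm~\ref{alg} is honest.
\end{theorem}

\begin{assumption}\label{ass}
For a sufficiently large absolute constant $C_0$, (a) $n\rho\ge C_0(rL)^3$ and (b) $m\le n^2\rho/L^3$.
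\end{assumption}

Part (a) allows sparse networks and ranks $r$ that grow polynomially in $n$. Part (b) says that the effective number of snapshots is below the scale $n^2\rho$ of the number of edges.

\begin{theorem}[Localization]\label{th:upper}
There is an absolute constant $C_1$ with the following property. Let $\eta$ have type $(\rho,\tau,\Delta)$ and jump $\Theta$, with singular values $\lambda$ and rank at most $r$. Let $1\le h\le\Delta$ satisfy
\begin{equation}\label{eq:up}
m(h)\,\cS(\lambda/C_1)\ge\rho L .
\end{equation}
Suppose that either
\begin{enumerate}
\item[(i)] Assumption~\ref{ass} holds and $\mu(\Theta)\le n^{-1/2}$, or
\item[(ii)] $\lambda_1>C_1\sigma$, $n\rho\ge L^3$, $\mu(\Theta)\le1/(C_1L)$, and $C_1\cS(\lambda/C_1)\ge L\max_{i\ne j}|\Theta_{ij}|$.
\end{enumerate}
Then the probability that $\mathcal H$ holds but Algorithm~\ref{alg} does not locate $\eta$ within $h$ is at most $\alpha/T$.
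\end{theorem}

The theorem assumes nothing about the other change-points. If all $K$ of them satisfy its conditions, each with its own parameters, then with probability at least $1-2\alpha$ all are located and $\hat K=K$. Indeed, the kept intervals are disjoint, so $\hat K\le K$ on $\mathcal H$.

\begin{remark}[Exact recovery and comparison with \cite{fw}]
For $h=1$, condition \eqref{eq:up} reads $\cS(\lambda/C_1)\ge\rho L$, and it implies the last condition in (ii). Thus, if $n\rho\ge L^3$ and $\mu(\Theta)\le1/(C_1L)$, the change is found exactly as soon as $\|\Theta\|_{op}>C_1\max(\sigma,\sqrt{\rho L})$. For $\tau\asymp1/(1-\Xi)$, the error bound in \cite{fw} is of order $\tau\log^3(T)/\|\Theta\|_F^2$. It requires $\Delta\gg\tau\log T$, $\|\Theta\|_F^2\gg nr\tau\log^3(T)/\Delta$, and tuning that depends on $\Xi$. In exchange, \cite{fw} needs no bound on the leverage and allows fixed $n$.
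\end{remark}

\section{The limits of data-driven thresholds}\label{sec:low}

\begin{theorem}[Lower bound]\label{th:lower}
There is an absolute constant $C_2$ with the following property. Let $1\le h\le\Delta\le T/2$, let Assumption~\ref{ass}(a) hold, and let $\lambda_1\ge\dots\ge\lambda_r>0$ satisfy
\begin{equation}\label{eq:low}
m(h)\,\cS(C_2\lambda)\le\rho\log(1/\alpha).
\end{equation}
For every honest procedure there is a Markov chain Bernoulli network such that:
\begin{enumerate}
\item $\Xi\le1-1/\tau$, the connection probabilities are at most $\rho$, and $\eta=\Delta+1$ is the only change-point;
\item the jump has leverage at most $n^{-1/2}$, and its nonzero eigenvalues are $\pm\lambda'_1,\dots,\pm\lambda'_r$ with $\lambda_a\le\lambda'_a\le3\lambda_a$;
\item the procedure locates $\eta$ within $h$ with probability less than $1/2$. If $h=\Delta$, the probability that it reports any interval is less than $1/2$.
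\end{enumerate}
If $\rho=1$, the same holds for procedures that are honest only over Markov chain Bernoulli networks.
\end{theorem}

Conditions \eqref{eq:up} and \eqref{eq:low} differ by a constant rescaling of the jump and by the ratio $L/\log(1/\alpha)$, which is at most $2$ if $\alpha\le1/(nT)$.

To express this in the Frobenius norm, consider the Markov chain Bernoulli networks with $\Xi\le1-1/\tau$, connection probabilities at most $\rho$, and all segments of length at least $\Delta$. Let $\mathcal M(\kappa)$ contain those whose jumps have rank at most $r$, leverage at most $n^{-1/2}$ and Frobenius norm at least $\kappa$. Let $\kappa_*(h)$ be the infimum of the $\kappa$ for which some honest procedure locates all change-points within $h$, with probability at least $1/2$, on every member of $\mathcal M(\kappa)$.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $r\ge2$, $\alpha\le1/(nT)$ and $1\le h\le\Delta\le T/2$. Under Assumption~\ref{ass},
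\begin{equation}\label{eq:minimax}
\kappa_*^2(h)\asymp\frac{\rho L}{m(h)}+\frac{n\rho}{m(\Delta)}\min\bigg\{r,\ \sqrt r\,\Big(\frac{m(\Delta)L}{m(h)}\Big)^{1/4}\bigg\},
\end{equation}
with absolute constants. Algorithm~\ref{alg} attains this rate.
\end{corollary}

\begin{remark}[Three consequences]
First, honest detection requires $\lambda_1\gtrsim\sigma$ or $\sum_a\lambda_a^4\gtrsim\sigma^4\sqrt{\log(1/\alpha)}$. Up to logarithms, the squared Frobenius boundary is therefore $\sqrt r\,\sigma^2$. It lies between the value $\sigma^2$ available when independence is known \cite{wyr} and the value $r\sigma^2$ implied by an operator norm condition. For $\tau=1$ the networks in Theorem~\ref{th:lower} have independent snapshots, so the factor $\sqrt r$ is the price of not knowing this.

Second, for a flat spectrum, $\cS$ jumps by the factor $n/r$ as $\lambda_1$ crosses $\sigma$. The operator norm thus marks a phase transition in localization.

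Third, \eqref{eq:minimax} is constant in $h$ for $h\le\tau$. Up to a constant factor in the jump, exact recovery is no harder than localization within one mixing time.
\end{remark}

\begin{remark}[The side conditions]
Some bound on the leverage is necessary. Take independent snapshots with connection probabilities $\rho/2$, and let the edges at one node jump by $\pm\rho/2$. Averaging over independent signs gives an edge-independent network without a change. So for some choice of signs an honest procedure detects this rank-two jump with probability at most $\alpha$, whatever $\Delta$ is.

Some restriction like Assumption~\ref{ass}(b) is also necessary. Given a single change, replace each trajectory, with probability $|\Theta_e|/(1+|\Theta_e|)$, by a deterministic one that jumps in the opposite direction. This removes the change. Hence the power is at most $\alpha+\sum_e|\Theta_e|$, whatever $\Delta$ is.
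\end{remark}

\section{Conclusion}\label{sec:con}
Independence across edges is enough for valid change-point inference in dynamic networks, and \eqref{eq:S} describes the best accuracy that such inference can reach. We have not optimized the constants or the ranges in Assumption~\ref{ass}. For small $\rho$, we do not know whether a procedure that is honest only over Markov networks can improve on \eqref{eq:minimax}. Dependence between edges is not covered.

\appendix
\section{Proofs}
An event is called \emph{likely} if it fails with probability at most $e^{-10L}$. Constants $C$ do not depend on $C_0,C_1,C_2$, and $C_0$ is chosen last.

\begin{proof}[Proof of Theorem~\ref{th:honest}]
Condition on the groups and on all trajectories outside the block $12$. Every direction $W$ is now fixed. If $(t-h,t+h)$ contains no change-point, the entries of $W\circ Z^{t,h}_{12}$ are independent, centered and bounded by $\|W\|_\infty$. By Lemma~\ref{lem:eb} with $x=5L$, the event \eqref{eq:test} has probability at most $2e^{-5L}$. There are at most $T^3n^4$ choices of $(t,g,h,W)$, and $2T^3n^4e^{-5L}\le\alpha$.
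\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $g$ and $h'$ be the largest powers of two with $g\le\Delta$ and $3h'-2\le h$. Then $m(g)\ge m/2$ and $m(h')\ge m(h)/6$. Suppose that $(\eta-h',\eta+h')$ is significant. Then it meets a kept interval that is no longer than itself. That interval lies in $(\eta-h,\eta+h)$, where $\eta$ is the only change-point, so on $\mathcal H$ it contains $\eta$.

It therefore suffices to prove significance on the intersection of at most $5n^2$ likely events, since $5n^2e^{-10L}\le\alpha/T$. Put $v=\rho L/m(h)$ and $\mu=\mu(\Theta)$.

\medskip\noindent\textbf{Step 1: preparation.}
Write $\Theta=U\Lambda U^\top$, with $U^\top U=\mathrm{Id}$ and $\Lambda$ diagonal and invertible. Let $U_k$ consist of the rows in $V_k$. The matrix $G_k=4U_k^\top U_k$ has mean $\mathrm{Id}$, and is a sum of independent positive semidefinite matrices of norm at most $4\mu$. By the matrix Chernoff inequality \cite{tropp},
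\begin{equation}\label{eq:bal}
\|G_k-\mathrm{Id}\|_{op}\le1/10,\qquad k=1,\dots,4,
\end{equation}
except with probability $8n\exp\{-1/(1200\mu)\}$. Both (i) and (ii) give $\mu\le1/(C_1L)$, so \eqref{eq:bal} is likely. Fix such groups.

Write $Z=Z^{\eta,g}$ and $Z_{kl}=\Theta_{kl}+E_{kl}$. By Lemma~\ref{lem:conc}, it is likely that
\[\|E_{14}\|_{op},\ \|E_{34}\|_{op},\ \|E_{32}\|_{op}\le\zeta:=C\sigma .\]
The matrix $E'=Z^{\eta,h'}_{12}-\Theta_{12}$ is independent of these three blocks. Its entries are independent and centered, are bounded by $2$, and have variance at most $Cv/L$. Let $W$ be a function of the three blocks. By two conditional applications of Bernstein's inequality, it is likely that
\[|\langle W,E'\rangle|+\sqrt L\,\|W\circ E'\|_F\le C\big(\sqrt v\,\|W\|_F+L\|W\|_\infty\big).\]
So it is enough to find such a $W\in\mathcal W(\eta,g)$ with
\begin{equation}\label{eq:goal}
\langle W,\Theta_{12}\rangle>C\big(\sqrt v\,\|W\|_F+L\|W\|_\infty+\sqrt L\,\|W\circ\Theta_{12}\|_F\big).
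\end{equation}

\medskip\noindent\textbf{Step 2: the case $\lambda_1>C_1\sigma$.}
Let $\epsilon=\max_{i\ne j}|\Theta_{ij}|\le1$. Under (i) we have $L\mu\le\sigma$, by Assumption~\ref{ass}(b). Hence $L\epsilon\le L\mu\lambda_1\le\lambda_1^2/C_1$, and (ii) holds. We therefore work under (ii).

Put $B_1=U_1U_3^+$ and $B_2=(U_2U_4^+)^\top$. By \eqref{eq:bal} both have norm at most $2$, and
\[\Theta_{14}=B_1\Theta_{34},\qquad\Theta_{32}=\Theta_{34}B_2,\qquad\Theta_{12}=B_1\Theta_{34}B_2 .\]
Thus $Z_{14}=B_1Z_{34}+\Gamma_1$ and $Z_{32}=Z_{34}B_2+\Gamma_2$, where $\|\Gamma_1\|_{op},\|\Gamma_2\|_{op}\le3\zeta$. Let $\bar Z=[Z_{34}]_q$ retain the singular values above $\zeta$, and put $\hat W=Z_{14}\bar Z^+Z_{32}$. Then
\[\hat W-\Theta_{12}=B_1(\bar Z-\Theta_{34})B_2+\Gamma_1\bar Z^+Z_{34}B_2+B_1Z_{34}\bar Z^+\Gamma_2+\Gamma_1\bar Z^+\Gamma_2 .\]
Here $\|\bar Z-\Theta_{34}\|_{op}\le2\zeta$ and $\|\bar Z^+\|_{op}\le1/\zeta$, while $\bar Z^+Z_{34}$ and $Z_{34}\bar Z^+$ are orthogonal projections. So $\|\hat W-\Theta_{12}\|_{op}\le30\zeta$.

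Let $\tilde W=[\hat W]_p$ retain the singular values above $60\zeta$, and put $S=\|\tilde W\|_F^2$. The nuclear norm of $\tilde W$ is at most $S/(60\zeta)$, so
\[\langle\tilde W,\Theta_{12}\rangle=S-\langle\tilde W,\hat W-\Theta_{12}\rangle\ge S/2 .\]
By \eqref{eq:bal}, the $a$th singular value of $\Theta_{12}$ is at least $\lambda_a/5$. Take $C_1$ so large that $C_1\sigma\ge600\zeta$. If $\lambda_a>C_1\sigma$, Weyl's inequality shows that the $a$th singular value of $\hat W$ is at least $\lambda_a/10>60\zeta$. Therefore $p,q\ge1$ and
\[S\ge C_1^2\,\cS(\lambda/C_1)/100\ge(C_1/100)\max(v,L\epsilon).\]
Since $\epsilon\le S\le4\|\Theta_{12}\|_F^2\le n^2\epsilon^2$, we have $\epsilon\ge n^{-2}$. So some level $c=2^{-j}$ in \eqref{eq:dir} lies in $[\epsilon,2\epsilon]$. Take $W=\mathrm{clip}_c(\tilde W)$. The inequality $(|x|-c)_+\le x^2/(4c)$ gives $\langle W,\Theta_{12}\rangle\ge S/2-\epsilon S/(4c)\ge S/4$. The right side of \eqref{eq:goal} is at most $C(\sqrt{vS}+L\epsilon+\sqrt{L\epsilon S})\le CS/\sqrt{C_1}$. Hence \eqref{eq:goal} holds for large $C_1$.

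\medskip\noindent\textbf{Step 3: the case $\lambda_1\le C_1\sigma$.}
Now (i) holds. Let $\kappa_4^4=\sum_a\lambda_a^4$. Condition \eqref{eq:up} says that $\kappa_4^8\ge C_1^8n\sigma^6v$. Since $nv\ge\sigma^2$ and $\kappa_4^6\le r^{3/2}(C_1\sigma)^6\le n(C_1\sigma)^6$, it follows that
\begin{equation}\label{eq:k4}
\sigma\le\kappa_4/C_1,\qquad\sqrt v\le\kappa_4/C_1,\qquad\sqrt{nv}\,\sigma^3\le\kappa_4^4/C_1 .
\end{equation}
Put $\beta=\sqrt{\rho L/m}+L/m$, so that $\beta\le2\sigma L/\sqrt{n\rho}$. Assumption~\ref{ass} gives
\begin{equation}\label{eq:aux}
L\beta\le2\sigma^2,\quad\sqrt L\,r^{1/4}\beta\le2\sigma,\quad L\mu\le\sigma,\quad\sqrt L\,r^{1/4}\mu\le C_0^{-1/2}.
\end{equation}

Take $W=Z_{14}Z_{43}Z_{32}$ and $W^0=\Theta_{14}\Theta_{43}\Theta_{32}$. Expand each $G_k$ around the identity and apply H\"older's inequality for Schatten norms. This gives
\[\langle W^0,\Theta_{12}\rangle=4^{-4}\,\mathrm{tr}(\Lambda G_1\Lambda G_4\Lambda G_3\Lambda G_2)\ge4^{-4}(2-1.1^4)\kappa_4^4\ge\kappa_4^4/512 .\]
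Also $\|W^0\|_\infty\le\mu\kappa_4^3$. Next,
\[W-W^0=E_{14}Z_{43}Z_{32}+\Theta_{14}E_{43}Z_{32}+\Theta_{14}\Theta_{43}E_{32}.\]
Each term is linear in a noise block that is independent of the other two factors, and these factors have operator norm at most $C\kappa_4$. By Lemma~\ref{lem:conc}, for a fixed matrix $B$ and outside three unlikely events,
\[|\langle B,W-W^0\rangle|\le C\beta\kappa_4^2\|B\|_F .\]
Apply this to each matrix unit and to $B=\Theta_{12}$, for which $\|B\|_F\le r^{1/4}\kappa_4$. With \eqref{eq:k4} and \eqref{eq:aux} we obtain
\[\|W\|_\infty\le\mu\kappa_4^3+C\beta\kappa_4^2,\qquad\langle W,\Theta_{12}\rangle\ge\kappa_4^4/1024 .\]
Each factor of $W$ has Schatten $6$-norm at most $\kappa_4+n^{1/6}\zeta$. Hence $\|W\|_F\le C(\kappa_4^3+\sqrt n\,\sigma^3)$. Finally, $\|W\circ\Theta_{12}\|_F\le r^{1/4}\kappa_4\|W\|_\infty$. By \eqref{eq:k4} and \eqref{eq:aux}, the right side of \eqref{eq:goal} is at most $C\kappa_4^4(C_1^{-1}+C_0^{-1/2})$. So \eqref{eq:goal} holds for large $C_1$ and $C_0$.
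\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Step 1 defines a mixture $P$ of networks that change at $\eta$. Step 2 bounds the information that the other edges carry about the jump of a given edge. Step 3 uses this to replace $P$ by a simpler law $R$. Step 4 compares $R$ with networks that have no change-point near $\eta$.

\medskip\noindent\textbf{Step 1: the prior.}
Fix two disjoint sets of $n_0=\lfloor n/2\rfloor$ nodes. Give each of their nodes $i$ independent uniform signs $\xi_{i1},\dots,\xi_{ir}$. For an edge $e=\{i,j\}$ joining the two sets, put
\[\theta_e=\sum_{a=1}^r\delta_a\xi_{ia}\xi_{ja},\qquad\delta_a=2\lambda_a/n_0\le5\lambda_a/n .\]
Put $\theta_e=0$ for the other edges, and let $\Theta$ be the resulting symmetric matrix. Condition \eqref{eq:low} implies $\lambda_a\le\sqrt{n\rho}$, so $|\theta_e|\le\bar\delta:=\sum_a\delta_a\le\rho/4$.

Each of the two $n_0\times r$ sign matrices $U$ satisfies $\E\|U^\top U/n_0-\mathrm{Id}\|_F^2\le r^2/n_0$. So, with probability at least $0.95$, both satisfy $\|U^\top U/n_0-\mathrm{Id}\|_{op}\le1/2$. In that case $\Theta$ has the stated eigenvalues and $\mu(\Theta)\le2r/n_0\le n^{-1/2}$.

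Let $\eta'=\eta-h$. Put $b_t=1$ for $t\in\{1,\eta',\eta\}$, and $b_t=1/\tau$ otherwise. Each edge is \emph{refreshed} at time $t$ with probability $b_t$, independently of everything else. At a refresh, $A_e(t)$ is drawn afresh with success probability $\rho/2+\theta_e1\{t<\eta\}$. Otherwise it keeps its value. Given $\Theta$, this is a Markov chain Bernoulli network with $\Xi\le1-1/\tau$ and jump $-\Theta$ at $\eta$. We will use
\begin{equation}\label{eq:basic}
\sum_{t<\eta}b_t\le3m,\qquad\sum_{\eta'\le t<\eta}b_t\le2m(h),\qquad\mathrm{kl}(p,q)\le\frac{16(p-q)^2}\rho
\end{equation}
for $q\in[\rho/4,3\rho/4]$.

The \emph{record} $D_e$ consists of the trajectory of $e$ and its refresh times. Let $X_e$, $Y_e$ and $H_{e,t}$ be its restrictions to $[1,\eta')$, $[\eta',\eta)$ and $[1,t)$. Let $D$ denote all the records, $D_{-e}$ those of the edges other than $e$, and $P$ the law of $D$ under the prior. The records from time $\eta$ on, the edges not joining the two sets, and the randomness of the procedure are independent of the rest. They keep the same law under the measures $R$ and $Q_\Theta$ below, and we omit them from the notation.

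Let $\cE$ be the event that the procedure locates $\eta$ within $h$ or, if $h=\Delta$, that it reports any interval. By honesty,
\begin{equation}\label{eq:null}
\mathbb P(\cE)\le\alpha\ \text{ for every network whose mean is constant on }[\eta',T].
\end{equation}
We will find a law $R$ with
\begin{equation}\label{eq:R}
\KL(P\|R)\le CC_2^{-2}\log(1/\alpha),\qquad R(\cE)\le1.1\sqrt\alpha .
\end{equation}
This suffices. If the conclusion failed, then $P(\cE)\ge0.475$. Since $1.1\sqrt\alpha<0.35$, data processing would give $\KL(P\|R)\ge\mathrm{kl}(0.475,1.1\sqrt\alpha)\ge c\log(1/\alpha)$. This contradicts \eqref{eq:R} for large $C_2$.

\medskip\noindent\textbf{Step 2: information about one edge.}
Fix $e=\{i,j\}$. Put $s_a=\xi_{ia}\xi_{ja}$ and $\vartheta_a=\lambda_a^2/\sigma^2$, so that
\begin{equation}\label{eq:delta}
m\delta_a^2/\rho\le25\vartheta_a/n .
\end{equation}
Call $a$ \emph{weak} if $C_2\lambda_a\le\sigma$, and \emph{strong} otherwise. Let $\mathcal F_a$ consist of all signs in the coordinates other than $a$.

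Given $\mathcal F_a$, each record has one of two laws, according to the product of the $a$th signs at its endpoints. Their squared Hellinger distance is at most their divergence. By \eqref{eq:basic} and \eqref{eq:delta}, this is at most $\pi=4800\vartheta_a/n$. For weak $a$ and $C_2\ge100$ we have $n\pi\le1/2$. Paths from $i$ to $j$ have odd length, and at most $n^{k-1}$ of them have length $k$. If $e$ is deleted, they have length at least three. Since $s_a$ is independent of $\mathcal F_a$, Lemma~\ref{lem:perc} gives, for weak $a$,
\begin{equation}\label{eq:info}
\MI(s_a;D,\mathcal F_a)\le C\vartheta_a/n,\qquad\MI(s_a;D_{-e},\mathcal F_a)\le C\vartheta_a^3/n .
\end{equation}
We also use Pinsker's inequality in the following form. If $|V|\le b$ and $\mathcal G\subset\mathcal G'$, then
\begin{equation}\label{eq:pinsker}
\big\|\E[V\mid\mathcal G']-\E[V\mid\mathcal G]\big\|_2^2\le2b^2\,\MI(V;\mathcal G'\mid\mathcal G).
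\end{equation}

\medskip\noindent\textbf{Step 3: the law $R$.}
Under $R$, the collection $(X_e)_e$ has the same law as under $P$, and refreshes occur as before. At a refresh time $t\in[\eta',\eta)$ the success probability is $\rho/2+\hat\theta_{e,t}$, for a function $\hat\theta_{e,t}$ of $H_{e,t}$ chosen below. Under $P$ the conditional success probability is $\rho/2+\E[\theta_e\mid\text{past}]$, and the past is determined by $(H_{e,t},D_{-e})$. The chain rule, \eqref{eq:basic} and Jensen's inequality give
\begin{equation}\label{eq:chain}
\KL(P\|R)\le\frac{32n^2m(h)}\rho\max_{e,t}d_{e,t}^2,\qquad d_{e,t}=\big\|\E[\theta_e\mid H_{e,t},D_{-e}]-\hat\theta_{e,t}\big\|_2 ,
\end{equation}
with expectations taken under $P$.

\emph{Suppose some coordinate is strong.} Take $\hat\theta_{e,t}=0$. Then $R$ is a mixture of Markov networks covered by \eqref{eq:null}, so $R(\cE)\le\alpha$. Bound the strong part of $\theta_e$ by its $L^2$ norm, and the weak coordinates by \eqref{eq:info} and \eqref{eq:pinsker}. This gives
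\[n^2d_{e,t}^2\le C\sum_{a\text{ strong}}\lambda_a^2+\frac C{n\sigma^2}\Big(\sum_{a\text{ weak}}\lambda_a^2\Big)^2 .\]
The last term is at most $Cr^2\lambda_1^2/n\le C\lambda_1^2$. So $n^2d_{e,t}^2\le CC_2^{-2}\cS(C_2\lambda)$, and \eqref{eq:R} follows from \eqref{eq:low} and \eqref{eq:chain}.

\emph{From now on, all coordinates are weak.} Take $\hat\theta_{e,t}=\E[\theta_e\mid H_{e,t}]$. Thus each edge continues according to its own history, with $Y_e$ drawn from $P(\cdot\mid X_e)$. Put $w^2=\sum_a\vartheta_a^2\le r$. By \eqref{eq:low}, H\"older's inequality and \eqref{eq:delta},
\begin{equation}\label{eq:w}
w^4\le\frac{M\log(1/\alpha)}{C_2^8},\qquad\Big(\sum_a\sqrt{\vartheta_a}\Big)^2\le r^{3/2}w,\qquad\frac{m\bar\delta^2}\rho\le\frac{25r^{3/2}w}n .
\end{equation}
Let $s=(s_1,\dots,s_r)$. The chain rule and \eqref{eq:info} give
\[\MI(s;D_{-e})\le\sum_a\MI(s_a;D_{-e},\mathcal F_a)\le Cw^2/n .\]
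Given $s$, the record $D_e$ is independent of $D_{-e}$. Hence, for every time $t'$,
\[\MI(s;D_{-e}\mid s_a,H_{e,t'})\le\MI(s,H_{e,t'};D_{-e})=\MI(s;D_{-e}).\]
Now apply the chain rule over the times $t'<t$, then \eqref{eq:basic}, and then \eqref{eq:pinsker} with $V=\theta_e$. We get
\[\MI(H_{e,t};D_{-e}\mid s_a)\le\frac{Cm\bar\delta^2}\rho\,\MI(s;D_{-e})\le\frac{Cr^{3/2}w^3}{n^2}.\]
Consequently,
\[\MI(s_a;D_{-e}\mid H_{e,t})\le\MI(s_a;D_{-e})+\MI(H_{e,t};D_{-e}\mid s_a)\le\frac{C\vartheta_a^3}n+\frac{Cr^{3/2}w^3}{n^2}.\]
By the triangle inequality and \eqref{eq:pinsker}, $d_{e,t}\le\sum_a\delta_a\{2\,\MI(s_a;D_{-e}\mid H_{e,t})\}^{1/2}$. So \eqref{eq:delta} and \eqref{eq:w} yield
\[\frac m\rho\,d_{e,t}^2\le\frac Cn\Big(\frac{w^4}n+\frac{r^3w^4}{n^2}\Big)\le\frac{Cw^4}{n^2}.\]
By \eqref{eq:chain}, $\KL(P\|R)\le Cw^4/M$. With \eqref{eq:w}, this is the first part of \eqref{eq:R}.

\medskip\noindent\textbf{Step 4: networks that imitate $R$.}
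Given $\Theta$, the edges are independent under $R$. However, their means on $[\eta',\eta)$ still depend on $\Theta$, so \eqref{eq:null} does not apply directly.

Let $P_\theta$ be the law of one record with $\theta_e=\theta$. Under $P_\theta$, the parts $X$ and $Y$ are independent, because $b_{\eta'}=1$. Let $f_\theta(x)$ and $g_\theta(y)$ be their densities. All densities and integrals are with respect to $P_0$. With $\theta'$ distributed as $\theta_e$, define
\[\bar f(x)=\E f_{\theta'}(x),\qquad F(x,y)=\E f_{\theta'}(x)g_{\theta'}(y).\]
Then $R$ is the average over $\Theta$ of the product law $R_\Theta$ with densities $\varphi_{\theta_e}$, where $\varphi_\theta=f_\theta F/\bar f$. We replace this product by a sum:
\begin{equation}\label{eq:psi}
\psi_\theta=\big(f_\theta-\tfrac12\bar f\big)+\big(F-\tfrac12\bar f\big),\qquad\varphi_\theta-\psi_\theta=\frac{(f_\theta-\bar f)(F-\bar f)}{\bar f}.
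\end{equation}
Each of the probability densities $f_\theta$, $\bar f$ and $F$ gives $A_e(t)$ mean $\rho/2$ for $t\ge\eta'$. So the same is true of $\psi_\theta$. It may take negative values, and we deal with this by truncation.

\emph{Truncation.} For either part $X$ or $Y$, let $N$ be the number of refreshes and $N_1$ the number of them that produce a one. Let $G$ be the set on which both parts satisfy $N\le CmL$ and $|N_1-N\rho/2|\le CL\sqrt m$. We have $m\bar\delta^2\le1$ by \eqref{eq:w}. By the Chernoff and Hoeffding inequalities, the two constants can be chosen so that each part satisfies these bounds with $P_\theta$-probability at least $1-e^{-10L}$, for all $|\theta|\le\bar\delta$. Under each of $f_\theta,\bar f,F,\varphi_\theta$, the law of each part is a mixture of such laws. So each gives $G^c$ mass at most $2e^{-10L}$.

The derivative in $\theta$ of the log-density of a part is $(N_1-Np)/\{p(1-p)\}$, where $p=\rho/2+\theta$. On $G$ this is at most $CL\sqrt m/\rho$ in absolute value. Hence, on $G$ and for all $|\theta|\le\bar\delta$,
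\[|f_\theta-1|,\ |g_\theta-1|\le\gamma:=\frac{CL\bar\delta\sqrt m}\rho,\qquad\gamma^2\le\frac{CL^2r^{3/2}w}{n\rho}\le\frac1{100},\]
by \eqref{eq:w} and Assumption~\ref{ass}(a). In particular, both brackets in $\psi_\theta$ exceed $1/4$ on $G$. Put $z_\theta=\int_G\psi_\theta$, so that $|z_\theta-1|\le6e^{-10L}$. Let $Q_\Theta$ be the product law with densities $\psi_{\theta_e}1_G/z_{\theta_e}$.

\emph{The bound $Q_\Theta(\cE)\le1.01\alpha$.} Under $Q_\Theta$, each $A_e(t)$ with $t\ge\eta'$ has mean within $7e^{-10L}$ of $\rho/2$. We can make the mean exactly $\rho/2$ by altering the entry with probability at most $7e^{-10L}$, independently across edges. The result is an edge-independent network covered by \eqref{eq:null}. So $Q_\Theta(\cE)\le\alpha+7n^2Te^{-10L}\le1.01\alpha$.

If $\rho=1$, honesty over Markov networks is enough. Consider the maps that exchange zeros and ones on $[\eta',T]$ and on $[1,T]$. Both preserve $P_0$ and $G$. The first preserves the first bracket of $\psi_\theta$, which depends only on $x$. The second preserves the second bracket, because $\theta'$ is symmetric. So, under $Q_\Theta$, the law of each trajectory is a mixture of uniform laws on two paths related by one of these maps.

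Such a two-point law is a Markov chain. It is deterministic except for one fair coin, tossed at time $\eta'$ or $1$, and it has mean $1/2$ on $[\eta',T]$. Let each transition after the toss err with probability $\varepsilon$. This keeps the means and makes $\Xi<1$. Applying \eqref{eq:null} to products of these chains and letting $\varepsilon\to0$ gives $Q_\Theta(\cE)\le\alpha$.

\emph{Comparison of $R_\Theta$ with $Q_\Theta$.} Since $\varphi^2/\psi=2\varphi-\psi+(\varphi-\psi)^2/\psi$ and $z(2-z)\le1$, identity \eqref{eq:psi} gives
\[z_\theta\int_G\frac{\varphi_\theta^2}{\psi_\theta}\le1+C\gamma^2\int(F-\bar f)^2 .\]
Let $\theta',\theta''$ be independent copies of $\theta_e$, and put $u=\theta'\theta''/\{\frac\rho2(1-\frac\rho2)\}$. Then
\[\int(F-\bar f)^2=\E\bigg[\prod_{t<\eta'}(1+b_tu)\,\Big\{\prod_{\eta'\le t<\eta}(1+b_tu)-1\Big\}\bigg].\]
By \eqref{eq:w}, $3m|u|\le1$. So by \eqref{eq:basic} the expression in square brackets is $u\sum_{\eta'\le t<\eta}b_t+O(m\,m(h)u^2)$. We have $\E u=0$ and $m^2\E u^2\le C(\sum_a\vartheta_a)^2/n^2\le Crw^2/n^2$. Hence $\int(F-\bar f)^2\le Crw^2/(n^2M)$. Also $w^3\le ML$ by \eqref{eq:w}. Therefore
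\[\prod_ez_{\theta_e}\int_G\frac{\varphi_{\theta_e}^2}{\psi_{\theta_e}}\le\exp\Big(\frac{CL^2r^{5/2}w^3}{n\rho M}\Big)\le\exp\Big(\frac{CL^3r^{5/2}}{n\rho}\Big)\le1.01 .\]
Apply the Cauchy--Schwarz inequality on the event that all records lie in $G$. For every $\Theta$ this gives
\[R_\Theta(\cE)\le2n^2e^{-10L}+\{1.01\,Q_\Theta(\cE)\}^{1/2}\le1.1\sqrt\alpha .\]
Averaging over $\Theta$ proves the second part of \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Put $v=\rho L/m(h)=ML\sigma^2/n$. For the upper bound we apply Theorem~\ref{th:upper} with $5\tau$ in place of $\tau$. This preserves Assumption~\ref{ass} and changes the right side of \eqref{eq:minimax} by a bounded factor. So it is enough to show that $\cS(\ell)\ge v$ whenever $\ell_1\ge\dots\ge\ell_r\ge0$ satisfy
\[\sum_a\ell_a^2\ge v+\sigma^2\min\{r,\sqrt r(ML)^{1/4}\}.\]
If $ML\ge r^2$, the terms with $\ell_a>\sigma$ contribute at least $v$. If $ML<r^2$ and $\ell_1>\sigma$, then $\cS(\ell)\ge\sigma^2\ge v$, because $r^2\le n$. In the remaining case $\sum_a\ell_a^4\ge(\sum_a\ell_a^2)^2/r\ge\sigma^4\sqrt{ML}$, and again $\cS(\ell)\ge v$.

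For the lower bound, \eqref{eq:low} holds whenever $\cS(C_2\lambda)\le v/2$. This is true of a single value with $C_2^2\lambda_1^2=v/2$. It is also true of $\lfloor r/2\rfloor$ equal values with $C_2^2\lambda_a^2=\sigma^2\min\{1,(ML/(2r^2))^{1/4}\}$. In both cases Theorem~\ref{th:lower} gives $\kappa_*^2(h)\ge2\sum_a\lambda_a^2$. These are the two terms of \eqref{eq:minimax}.
\end{proof}

\section{Additional lemmas}
The following tools are known in various forms. We include proofs of the versions that we use.

\begin{lemma}\label{lem:mgf}
Let $A(t)$, $t\in J$, be Bernoulli variables with common mean $p\le\rho$. Then \eqref{eq:mgf} holds for $|u|\le1/\tau$ in each of these cases: (a) $\tau\ge|J|$; (b) the variables are independent and $\tau\ge1$; (c) they form a Markov chain with coefficient at most $\Xi$, and $\tau\ge5/(1-\Xi)$.
\end{lemma}
\begin{proof}
If $V\in[0,1]$ has mean $p$ and $|x|\le1$, convexity gives $\log\E e^{x(V-p)}\le p(e^x-1-x)\le px^2$. This proves (a) and (b).

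For (c) we use the operator method of \cite{lp}, and may assume $0<p<1$. Work in an orthonormal basis $(1,\phi)$ of $L^2(\mathrm{Bernoulli}(p))$. Each transition operator is $\mathrm{diag}(1,x_t)$ with $|x_t|\le\Xi$. It can be written as $\Sigma C_t\Sigma$, where $\Sigma=\mathrm{diag}(1,\sqrt\Xi)$ and $\|C_t\|_{op}\le1$. Let $D$ be multiplication by $e^{u(A-p)}$. Since $\Sigma1=1$, the moment generating function is at most $\|\Sigma D\Sigma\|_{op}^{|J|}$. For $|u|\le(1-\Xi)/5$, the entries of the positive semidefinite matrix $\Sigma D\Sigma$ satisfy
\[1\le d_{11}\le1+pu^2,\qquad d_{12}^2\le\mathrm{Var}(e^{u(A-p)})\le2pu^2,\qquad d_{22}\le\Xi e^{|u|}\le\frac{1+\Xi}2 .\]
Its largest eigenvalue is at most $d_{11}+d_{12}^2/(d_{11}-d_{22})\le1+5pu^2/(1-\Xi)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\eta$ have type $(\rho,\tau,\Delta)$, and let $g\le\Delta$. Put $E=Z^{\eta,g}-\E Z^{\eta,g}$, $\nu=\rho/m(g)$ and $\beta_g=\sqrt{\nu L}+L/m(g)$. The entries of $E$ have variance at most $8\nu$. For fixed $B$ and $k\ne l$, it is likely that $|\langle B,E_{kl}\rangle|\le C\beta_g\|B\|_F$. If $n\rho\ge L^3$, it is likely that $\|E\|_{op}\le C\sqrt{n\nu}$.
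\end{lemma}
\begin{proof}
Apply \eqref{eq:mgf} to each half of the window if $g\ge\tau$, and Lemma~\ref{lem:mgf}(a) with $\tau=g$ otherwise. The Cauchy--Schwarz inequality then gives $\log\E e^{xE_e}\le4\nu x^2$ for $|x|\le m(g)/2$. This implies the variance bound. With independence across edges and Chernoff's bound, it implies the second claim.

For the last claim we use \cite[Corollary 3.12 and Remark 3.13]{bvh}. It states that a symmetric matrix with independent centered entries, bounded by $b$ and of variance at most $\nu$, has norm at most $C(\sqrt{n\nu}+b\sqrt x)$ with probability at least $1-ne^{-x}$. Each $|E_e|$ exceeds $C\beta_g$ with probability at most $e^{-13L}$. Set such entries to zero and recenter. The recentering has norm at most $2ne^{-13L}\le\sqrt{n\nu}$. Finally, $\beta_g^2L\le4\nu L^3/\rho\le4n\nu$.
\end{proof}

\begin{lemma}[cf.\ \cite{mp}]\label{lem:eb}
Let $X_i$ be independent and centered, with $|X_i|\le b$. With probability at least $1-2e^{-x}$,
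\[\sum_iX_i\le\Big(2x\sum_iX_i^2\Big)^{1/2}+\frac{7bx}3 .\]
\end{lemma}
\begin{proof}
Let $V=\sum_i\E X_i^2$. By Bernstein's inequality, $\sum_iX_i\le\sqrt{2Vx}+bx/3$ with probability at least $1-e^{-x}$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\sum_i\E X_i^4\le b^2V$, Chernoff's bound gives $\sum_iX_i^2\ge V-b\sqrt{2Vx}$ with the same probability. The latter implies $\sqrt V\le(\sum_iX_i^2)^{1/2}+b\sqrt{2x}$.
\end{proof}

\begin{lemma}[Information percolation \cite{pw,ab}]\label{lem:perc}
Let $\xi_i$ be independent uniform signs on the vertices of a finite graph. Given the signs, let the edges $f$ carry independent finite-valued variables $D_f$, with law $K_f^+$ or $K_f^-$ according to the product of the signs at the endpoints. Suppose that $\sum_y(\sqrt{K_f^+(y)}-\sqrt{K_f^-(y)})^2\le\pi\le1$ for every $f$. Then $\MI(\xi_i\xi_j;(D_f)_f)$ is at most the sum of $\pi^{\mathrm{length}}$ over all self-avoiding paths from $i$ to $j$.
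\end{lemma}
\begin{proof}
Consider one channel $K^\pm$ whose input equals $+$ with probability $x$. Let $\mathsf h(x)$ be the entropy of the input, and $\mathsf i(x)$ its mutual information with the output. By the Cauchy--Schwarz inequality, $(\sqrt p+\sqrt q)^2\le\{xp+(1-x)q\}/\{x(1-x)\}$. Hence
\[-\mathsf i''(x)=\sum_y\frac{\{K^+(y)-K^-(y)\}^2}{xK^+(y)+(1-x)K^-(y)}\le\frac\pi{x(1-x)}=-\pi\mathsf h''(x).\]
So $\pi\mathsf h-\mathsf i$ is concave. By Jensen's inequality, every Markov chain $V\to\text{input}\to\text{output}$ satisfies $\MI(V;\text{output})\le\pi\,\MI(V;\text{input})$.

Apply this to $V=\xi_i\xi_j$ and the edge $f$, conditionally on the observations at all other edges. The total information does not decrease if $D_f$ is replaced by an observation that reveals the input with probability $\pi$ and is blank otherwise. After all edges have been replaced, $\xi_i\xi_j$ is conditionally uniform unless the revealed edges connect $i$ to $j$. A union bound over paths completes the proof.
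\end{proof}

\end{document}
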